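\documentclass[final,10pt,authoryear]{elsarticle}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{\bf Nonlinear Output Feedback from a Linear Window and Input Saturation under Fast Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

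\begin{abstract}
A Koopman-based controller can update its lifted state through a nonlinear
encoder of an input-output window or through a linear recursive observer.
The second architecture appears much weaker, since its only nonlinearity
comes from the input constraint. This paper shows that this nonlinearity
is enough when the sampling period and the window length are design
variables. We study controllers that clip, to a box, a constant linear
combination of measured outputs and past applied inputs plus a
predetermined feedforward. With no more outputs than inputs, such a
controller reproduces any continuous window law to any accuracy, at all
but an arbitrarily small fraction of samples, for all bounded and slowly
varying measurements. We then consider control-affine plants with
stabilizable and detectable linearization and no more outputs than inputs.
Every compact set that continuous nonlinear output feedback can steer
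arbitrarily close to the origin is exponentially stabilized by a linear
time-invariant deadbeat filter, started from one prescribed state and
followed by the saturation. The nonlinear transients are reproduced as
well. For smooth plants whose zero-input output derivatives determine the
state, the number of outputs is unrestricted and the comparison extends to
state feedback. For stabilizable and detectable linear plants, every
compact subset of the asymptotically null-controllable region is covered.
An example shows that the saturation is necessary. The results concern
existence; no useful bounds on order or noise tolerance are claimed.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Koopman methods aim to control nonlinear systems with linear tools. In the
most common design, the plant is represented by a linear model in lifted
coordinates, and the input is computed by constrained model predictive
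control (MPC) \citep{korda2018}. Exact models of this form exist only for
special plants \citep{heeg2026,shang2026}, and closed-loop guarantees from
input-output data have been obtained with bilinear models instead
\citep{straesser2026}. These results describe what a linear model can
predict. They leave open what the resulting controller structure can
achieve.

The study of \citet{bartzioka2026} raises this question in a concrete
form. They learn a lifted model from input-output trajectories and run the
same MPC with two estimators. One evaluates a nonlinear encoder on the
current measurement window. The other is a linear time-invariant (LTI)
observer driven by the measured output and the applied input. On a Duffing
oscillator, improving the observability Gramian does not help the
observer, whereas switching to the encoder reduces the tracking error from
$0.030$ to $0.010$. A natural explanation is that an LTI filter cannot do
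the work of a nonlinear encoder, whatever its dimension. We show that this
explanation fails, in the limit of fast sampling and small noise, once the
input constraint is taken into account. The observer is driven by the
clipped input, so the controller contains a nonlinear loop, and this loop
can evaluate any continuous function.

General theorems on semiglobal output-feedback stabilization use
controllers with nonlinear maps designed for the plant
\citep{esfandiari1992,teel1994,shim2003,andrieu2024}. Similarly, the
approximation theorem of \citet{boyd1985} places a freely chosen nonlinear
map after a linear filter. Linear controllers with saturation and feedback
of the applied input are the subject of anti-windup design
\citep{kothare1994}. For saturated linear feedback, maximal regions of
attraction are known to be approachable for particular classes, such as
linear plants with no exponentially unstable pole \citep{lin1993} and
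planar linear plants with two such poles \citep{hu2001}. We know of no
earlier result showing that an LTI controller with saturation matches
nonlinear output feedback on general nonlinear plants. Our result needs
fast sampling and a prescribed initial controller state, which those two
linear results do not.

The closest idea comes from computing with delay systems.
\citet{appeltant2011} share one nonlinear node among many virtual nodes by
time multiplexing, and \citet{stelzer2021} implement a neural network with
one neuron. Both use multiplicative coefficients that vary in time. Here
all gains are constant, so each one acts on every virtual node. Moreover,
the only available node is the actuator, which must also drive the plant,
and the same gains must give a stable loop when saturation is inactive. We
separate the connections by placing the virtual nodes at times with
distinct pairwise differences, a classical device against intermodulation
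\citep{babcock1953}. Dividing each period into a short computation phase
and a long actuation phase follows linear periodic adaptive control
\citep{luo2002}. The main new ingredient is a stable second-order filter
that, together with the saturation, acts as sampler, amplifier, neuron and
hold. It allows the connection gains to be arbitrarily small.

The main contributions are:
\begin{enumerate}
\item An approximation theorem for window controllers
(Theorem~\ref{thm:window}). For bounded, slowly varying measurements with
no more components than the input, a clipped linear law with predetermined
feedforward follows any continuous window law for all time, except at an
arbitrarily small fraction of samples.

\item A closed-loop theorem for plants with stabilizable and detectable
linearization (Theorem~\ref{thm:main}). With no more outputs than inputs,
clipped LTI laws with a prescribed initial state stabilize exactly those
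compact sets that continuous nonlinear output feedback can steer
arbitrarily close to the origin (Corollary~\ref{cor:equivalence}). Under
an observability condition, they match state feedback for any number of
outputs (Corollary~\ref{cor:state}). On linear plants they cover every
compact subset of the asymptotically null-controllable region, for any
number of unstable poles (Corollary~\ref{cor:linear}).

\item A planar plant and a compact set that a clipped linear law
stabilizes, although no sampled LTI controller with a fixed initial state
and an unlimited actuator keeps the trajectories from that set bounded
(Proposition~\ref{prop:necessary}).
\end{enumerate}

Section~\ref{sec:problem} defines the controller classes.
Section~\ref{sec:window} proves the approximation theorem, and
Section~\ref{sec:control} applies it in closed loop.
Section~\ref{sec:examples} gives two examples, and
Section~\ref{sec:conclusions} concludes.

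\section{Problem formulation and preliminaries}
\label{sec:problem}

\subsection{Problem formulation}

Consider the plant
\begin{equation}\label{eq:plant}
 \dot x=f(x)+g(x)u,\qquad y=h(x),\qquad u\in\U:=[-1,1]^m,
\end{equation}
on an open set $\X\subseteq\R^n$ containing the origin, with $y\in\R^p$.
The maps $f,g,h$ are continuously differentiable, $f(0)=0$, and $h(0)=0$.
The linearization at the origin is denoted by $(A,B,C)$. For a sampling
period $\Delta$, we write $y_k=y(k\Delta)$ and apply $u_k$ on
$[k\Delta,(k+1)\Delta)$.

\textbf{Notation.} The symbol $|\cdot|$ denotes the maximum norm and its
induced matrix norm, and $\sat$ clips each component to $[-1,1]$. All
signals are zero at negative times. The backward shift is
$(qv)_k=v_{k-1}$. For a matrix polynomial $W(q)=\sum_jW_jq^j$, put
$\norm W_1=\sum_j|W_j|$. The vector of ones is $\mathbf 1$.

\subsection{Clipped linear laws and recursive observers}

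\begin{definition}[Clipped linear law]
A clipped linear law is a controller
\begin{equation}\label{eq:law}
 u_k=\sat\Bigl(\sum_{j=1}^{L}G_ju_{k-j}+\sum_{j=0}^{L}H_jy_{k-j}+d_k\Bigr),
 \qquad k\ge0,
\end{equation}
with constant matrices $G_j,H_j$ and a feedforward sequence $d$ that is
fixed in advance. In particular, $d$ depends neither on the initial plant
state nor on the measurements.
\end{definition}

If $d$ has finite support, increase $L$ so that $d_k=0$ for $k\ge L$.
Then~\eqref{eq:law} is the time-invariant system
\begin{equation}\label{eq:realization}
 z^{(j)}_{k+1}=z^{(j+1)}_k+G_ju_k+H_jy_k\quad(1\le j\le L),
 \qquad u_k=\sat\bigl(z^{(1)}_k+H_0y_k\bigr),
\end{equation}
with $z^{(L+1)}=0$, started from $z^\star=\col(d_0,\ldots,d_{L-1})$. The
state matrix of this filter is nilpotent. Equivalently, $d$ is the
response of a finite linear filter to a constant input, such as a nonzero
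set-point.

\begin{definition}[Stabilization of a compact set]
A clipped linear law stabilizes a compact set $\K\subset\X$ if $d$ has
finite support, the origin of the sampled closed loop
\eqref{eq:plant}, \eqref{eq:realization} is locally exponentially stable,
and its region of attraction contains $\K\times\{z^\star\}$.
\end{definition}

By compactness, convergence is then exponential uniformly on $\K$.

The recursive observer of \citet{bartzioka2026} is also a stable LTI
filter driven by $u$ and $y$. For a scalar input and a one-step horizon,
their MPC clips an affine function of the estimate and the previous input.
Thus~\eqref{eq:realization} has the structure of their observer-based
controller in its simplest form. We choose the coefficients freely; they
need not come from a model trained for prediction.

\subsection{Nonlinear controllers used for comparison}

We describe a nonlinear controller by the inputs that it generates.

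\begin{definition}[Plan]
A plan on a compact set $\K\subset\X$ consists of a period $\tau>0$, a
horizon $T$ that is a multiple of $\tau$, and continuous maps
$\pi_i:\K\to\U$, $0\le i<T/\tau$. For each $a\in\K$, the solution $x^a$
of~\eqref{eq:plant} with $x^a(0)=a$ and
\[
 u^a(t)=\pi_i(a),\qquad i\tau\le t<(i+1)\tau,
\]
must exist on $[0,T]$. The plan is an \emph{output-feedback plan} if
$\pi_i(a)=\pi_i(a')$ whenever $h(x^a)=h(x^{a'})$ on $[0,i\tau]$.
\end{definition}

Any sampled-data output-feedback controller built from continuous maps
generates an output-feedback plan on each horizon on which its
trajectories exist. The controller may be time varying and may have
unlimited memory. This includes a neural encoder followed by MPC with a
strictly convex quadratic cost and box input constraints.

\section{Reproducing a nonlinear window law}
\label{sec:window}

No plant is involved in this section. Given a signal $w_k\in\R^m$, we
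consider
\begin{equation}\label{eq:core}
 u_k=\sat\Bigl(w_k-\sum_{j\ge1}W_j(u_{k-j}-w_{k-j})+d_k\Bigr),
\end{equation}
where $W(q)=I+\sum_{j\ge1}W_jq^j$ is a matrix polynomial. At an index
where no clipping occurs, \eqref{eq:core} reads $(W(u-w))_k=d_k$. We call
$W$ \emph{stable} if $\det W(q)\ne0$ for all complex $|q|\le1$. For stable
$W$, the difference $u-w$ decays once clipping and feedforward have
ceased.

\subsection{A saturating amplifier}

The following recursion turns the small impulse $(1-b)c$ into the value
$\sat(c)$ and then holds it.

\begin{lemma}[Response of one cell]\label{lem:cell}
Let $0<b<1$, $c\in\R$, and $|\varrho_i|\le(1-b)\bar\varrho$ for all $i$.
Put $v_0=0$, $v_1=\sat((1-b)c+\varrho_1)$, and
\[
 v_i=\sat\bigl(v_{i-1}+b(v_{i-1}-v_{i-2})+\varrho_i\bigr),\qquad i\ge2.
\]
Then $|v_i-\sat(c(1-b^i))|\le i\bar\varrho$. The statement also holds with
$\sat$ deleted throughout.
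\end{lemma}

\begin{proof}
By symmetry, assume $c\ge0$. The increment $v_i-v_{i-1}$ lies between zero
and the increment proposed before clipping. Induction therefore gives
\[
 -\bar\varrho\le v_i-v_{i-1}\le(1-b)cb^{i-1}+\bar\varrho.
\]
Summing the upper bounds and using $v_i\le1$ gives the upper estimate. If
$v_j=1$ for some $j\le i$, the lower bounds give $v_i\ge1-i\bar\varrho$.
Otherwise, each increment up to index $i$ is at least the proposed one.
Then $v_j-v_{j-1}\ge(1-b)cb^{j-1}-\bar\varrho$ by induction, and summation
gives the lower estimate. Without clipping, each increment differs from
$(1-b)cb^{i-1}$ by at most $\bar\varrho$.
\end{proof}

\subsection{Approximation of window controllers}

For integers $r\ge0$ and $S\ge1$, define the sliding window
\begin{equation}\label{eq:window}
 \eta_k=\col(w_k,w_{k-S},\ldots,w_{k-rS},u_{k-S},\ldots,u_{k-rS}).
\end{equation}
The law to be reproduced may also depend on a signal $\vartheta_k$ known
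in advance, such as a reference or the time. Given an integer $P$, we call
$\{\nu P,\ldots,\nu P+P-1\}$ \emph{frame} $\nu$.

\begin{theorem}[Approximation of window laws]\label{thm:window}
Let $M\ge1$, $0<\eps<1$, and $r\ge0$. Let $\Theta$ be a compact subset of
a Euclidean space, and let
$\kappa:[-M,M]^{m(r+1)}\times\U^r\times\Theta\to\U$ be continuous. There
exist an integer $P$ and $\delta>0$ such that, for every positive multiple
$S$ of $P$, there is a stable $W$ with the following property.

For each sequence $\vartheta$ in $\Theta$ that is constant on frames,
there is a bounded sequence $d$ such that, for every $w$ satisfying
\begin{equation}\label{eq:slow}
 |w_k|\le M,\qquad |w_{k+1}-w_k|\le\delta,\qquad k\ge0,
\end{equation}
the solution of~\eqref{eq:core} satisfies
\begin{equation}\label{eq:approx}
 |u_k-\kappa(\eta_k,\vartheta_k)|\le\eps
\end{equation}
at all but at most $\eps P$ indices of every frame. If $\vartheta$ is
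constant, then $d$ is eventually periodic.
\end{theorem}

\begin{proof}
Each frame is divided into cells. One cell copies the previous input, one
samples $w$, several evaluate neurons, and the last and longest one
applies the result. Between cells, $d$ forces the input to its upper
limit.

\emph{Step 1: the network and the filter.}
For a continuous sigmoidal function, finite linear combinations of its
compositions with affine functions are dense in the continuous functions
on a compact subset of a Euclidean space \citep{cybenko1989}. Apply this
to $(1+\sat)/2$ and the components of $(1-\eps/2)\kappa$. We obtain
\[
 \hat\kappa(\eta,\vartheta)
 =\sum_{j=2}^{J-1}V_j\sat\bigl(N_j\eta+\beta_j(\vartheta)\bigr),
\]
with matrices $V_j\in\R^{m\times m}$ and $N_j$, and affine $\R^m$-valued
maps $\beta_j$, such that on the domain of $\kappa$
\begin{equation}\label{eq:network}
 |\hat\kappa|\le1-\eps/4,\qquad|\hat\kappa-\kappa|\le3\eps/4.
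\end{equation}
The map $\hat\kappa$ is globally Lipschitz. Put
\[
 s_j=2^{J+1}+2^{j+1}\quad(0\le j\le J),
\]
and fix an integer $Q\ge(s_J+2)/\eps$. The numbers $s_j$ are even, and
their positive differences are distinct.

We will choose $\gamma\in(0,\eps]$ small, then an integer $\ell$ large,
and then $\delta$ small. Constants in $O(\gamma)$ depend only on $M$,
$\Theta$, the network, and $Q$. Set $P=Q\ell$ and
\[
 \lambda=1-\ell^{-1/2},\quad \rho=1-\gamma/\ell,\quad
 b=\rho\lambda,\quad \mu=(1-\rho)(1-\lambda).
\]
The basic filter is
\begin{equation}\label{eq:R}
 R(q)=(1-\rho q)(1-\lambda q)=(1-q)(1-bq)+\mu q,
 \qquad \frac{\mu}{1-b}\le\frac\gamma\ell .
\end{equation}
The filter $\mu/R$ has a positive impulse response. The $i$th value of its
step response is
\[
 \theta_i=\sum_{j=0}^{i-1}(1-\lambda)\lambda^j(1-\rho^{i-j}).
\]
Thus $0<\theta_i\le\gamma$ for $1\le i\le\ell$, and
$\theta:=\theta_{\ell-1}\to1-e^{-\gamma}$ as $\ell\to\infty$.

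\emph{Step 2: the schedule.}
Divide each frame into blocks $0,\ldots,Q-1$ of length $\ell$. For $j<J$,
\emph{cell} $j$ is block $s_j$ without its last index. Cell $J$ consists
of blocks $s_J,\ldots,Q-1$ without the last index of the frame. Cell $0$
is omitted in frame $0$. Indices in cells are \emph{free}, and all other
nonnegative indices are \emph{forced}.

Let $\bar u_k=\mathbf 1$ at forced indices and $\bar u_k=0$ elsewhere, and
put $v=u-\bar u$. Let $o_{j,\nu}$ be the value of $v$ at the last index of
cell $j$ in frame $\nu$, and set it to zero if that cell is absent or
$\nu<0$. With $n_S=S/P$, define
\[
 \hat\eta_\nu=\col\bigl(\theta^{-1}o_{1,\nu},\theta^{-1}o_{1,\nu-n_S},
 \ldots,\theta^{-1}o_{1,\nu-rn_S},\;
 o_{0,\nu-n_S+1},\ldots,o_{0,\nu-rn_S+1}\bigr).
\]
We want to load the cells of frame $\nu$ with the vectors
\begin{equation}\label{eq:loads}
\begin{aligned}
 c_{0,\nu}&=o_{J,\nu-1},&
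 c_{j,\nu}&=N_j\hat\eta_\nu+\beta_j(\vartheta_{\nu P})\quad(2\le j<J),\\
 c_{1,\nu}&=0,&
 c_{J,\nu}&=\textstyle\sum_{j=2}^{J-1}V_jo_{j,\nu}.
\end{aligned}
\end{equation}

\emph{Step 3: the gains and the feedforward.}
For $j\ge2$, the linear part of $c_{j,\nu}$ is a sum of terms
$Z\,o_{i,\nu-\nu'}$, where $i<j$, $\nu'\ge0$, and the matrix $Z$ does not
depend on $\nu$. Summing over all these terms, define
\begin{equation}\label{eq:Gamma}
 \Gamma(q)=\frac{1-b}{b}\Bigl(Iq^{s_0\ell}
 +\sum Z\,q^{\nu'P+(s_j-s_i-1)\ell}\Bigr),
 \qquad W=(I-\Gamma)R.
\end{equation}
The matrices $Z$ do not depend on $S$, and they depend on $\ell$ only
through $\theta^{-1}$, which stays bounded as $\ell\to\infty$. Since
$b\to1$ and $b^{\ell-1}\to0$, we can choose $\ell$ and then $\delta$,
independently of $S$, so that
\begin{equation}\label{eq:choices}
 \norm\Gamma_1\le\gamma,\qquad b^{\ell-1}\le\gamma,\qquad
 \delta\le\gamma\mu,\qquad P\delta\le\gamma.
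\end{equation}
Then $W(0)=I$, $W$ is stable, and $\norm W_1\le8$.

At forced indices, put $d_k=9(1+M)\mathbf 1$. The other terms
in~\eqref{eq:core} have total size at most $8(1+M)$, so $u_k=\mathbf 1$
and $v_k=0$ there. At free indices, put $d_k=(W\bar u)_k+d'_k$. Here
$d'_k=(1-b)\beta_j(\vartheta_k)$ at the first index of cell $j$ for
$2\le j<J$, and $d'_k=0$ otherwise. This sequence $d$ is bounded, does not
depend on $w$, and is eventually periodic if $\vartheta$ is constant.
By~\eqref{eq:R}, at a free index~\eqref{eq:core} becomes
\begin{equation}\label{eq:free}
 v_k=\sat\bigl(v_{k-1}+b(v_{k-1}-v_{k-2})-\mu v_{k-1}
 +(Ww)_k+(\Gamma Rv)_k+d'_k\bigr).
\end{equation}

\emph{Step 4: each cell receives only its own load.}
We claim that, for $0\le j'\le J$ and each free index $k$ in block
$s_{j'}$ of frame $\nu$,
\begin{equation}\label{eq:kick}
 (\Gamma Rv)_k+d'_k=
 \begin{cases}
 (1-b)c_{j',\nu}&\text{at the first index of the block},\\
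 0&\text{otherwise}.
 \end{cases}
\end{equation}
Consider a block consisting of forced indices. The index just before it is
forced or negative. Hence $Rv$ vanishes on the block, except possibly at
its first index $k'$, where it equals $bv_{k'-2}$. This is $b$ times the
final value of a cell if the block directly follows the last block of that
cell, and it is zero otherwise.

Every term of $\Gamma$ shifts by a whole number of blocks. From block
$s_{j'}$, a term associated with $i<j$ reads block
$s_{j'}-s_j+s_i+1$ of frame $\nu-\nu'$. This block number is odd, at least
$5$, and less than $s_J$, so the block is forced or lies at negative
times. It follows a cell $i'$ only if $s_{j'}-s_{i'}=s_j-s_i$, which means
$(i',j')=(i,j)$. The term $Iq^{s_0\ell}$ reads block $2^{j'+1}-2<s_0$ of
frame $\nu$. This block is forced. It follows a cell only if $j'=0$, and
that cell is cell $J$ of frame $\nu-1$. This proves~\eqref{eq:kick}.

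The same positions show that, from any free index, $\Gamma$ never reads
the indices $0$ and $1$; this is why cell $0$ was omitted in frame $0$. At
all other indices, \eqref{eq:R} and~\eqref{eq:slow} give
$|(Rw)_k-\mu w_{k-1}|\le2\delta$. Using~\eqref{eq:choices}, we obtain
\begin{equation}\label{eq:drive}
 (Ww)_k=\mu\bigl(w_{\nu P}+O(\gamma)\bigr)
\end{equation}
at every free index of frame $\nu$. For small $\gamma$, it follows that
$|(Ww)_k|\le\mu(M+1)$.

\emph{Step 5: the short cells.}
Cell $1$ has zero load. Until clipping occurs, $v$ solves $Rv=Ww$ there
with zero initial values. By~\eqref{eq:drive} and positivity of the
impulse response, its $i$th value is $\theta_i(w_{\nu P}+O(\gamma))$.
Since $\theta_i\le\gamma$, no clipping occurs for small $\gamma$, and
\begin{equation}\label{eq:sample}
 \theta^{-1}o_{1,\nu}=w_{\nu P}+O(\gamma).
\end{equation}
Also $o_{0,\nu}\in\U$. Thus $(\hat\eta_\nu,\vartheta_{\nu P})$ is within
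$O(\gamma)$ of the domain of $\kappa$, and all loads are bounded
independently of $\gamma$.

In the other cells $j<J$, apply Lemma~\ref{lem:cell} componentwise
to~\eqref{eq:free}. The perturbation $(Ww)_k-\mu v_{k-1}$ has size at most
$\mu(M+2)$, so we may take $\bar\varrho=\gamma(M+2)/\ell$. Together with
$b^{\ell-1}\le\gamma$, this gives $o_{j,\nu}=\sat(c_{j,\nu})+O(\gamma)$.
Consequently,
\begin{equation}\label{eq:computed}
 o_{0,\nu}=o_{J,\nu-1}+O(\gamma),\qquad
 c_{J,\nu}=\hat\kappa(\hat\eta_\nu,\vartheta_{\nu P})+O(\gamma),\qquad
 |c_{J,\nu}|\le1-\eps/4+O(\gamma).
\end{equation}

\emph{Step 6: the long cell.}
Beyond its first block, cell $J$ receives unwanted signals through
$\Gamma$. The factorization of $W$ prevents their amplification. Let $k'$
be the first index of the cell. By the positions found in Step~4,
$(\Gamma v)_{k'-1}=(\Gamma v)_{k'}=0$. Let $\tilde v$ solve
\[
 (R\tilde v)_k=(Ww)_k+(1-b)c_{J,\nu}\,1_{\{k=k'\}}\quad(k\ge k'),
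 \qquad \tilde v_{k'-1}=\tilde v_{k'-2}=0.
\]
Suppose that no clipping occurs at $k',\ldots,k-1$. Then the argument of
$\sat$ in~\eqref{eq:free} equals $\tilde v_k+(\Gamma v)_k$. For $k=k'$,
this is~\eqref{eq:kick}. For $k>k'$, it follows by induction from
$\Gamma R=R\Gamma$.

We have $|(\Gamma v)_k|\le\gamma$. As long as the earlier values of
$\tilde v$ lie in $\U$, the unclipped form of Lemma~\ref{lem:cell} gives
\[
 \bigl|\tilde v_k-c_{J,\nu}(1-b^{k-k'+1})\bigr|\le Q\gamma(M+2).
\]
For small $\gamma$, \eqref{eq:computed} and induction now show that
$|\tilde v_k|+\gamma<1$ throughout the cell, so no clipping occurs. Call
the indices of cell $J$ beyond its first block \emph{good}. At each good
index,
\begin{equation}\label{eq:hold}
 u_k=v_k=c_{J,\nu}+O(\gamma).
\end{equation}
At most $(s_J+2)\ell\le\eps P$ indices of a frame are not good.

Let $k$ be good in frame $\nu$. Each index $k-jS$ is good or negative, and
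the last index of cell $J$ is good. Hence \eqref{eq:sample},
\eqref{eq:computed}, \eqref{eq:hold}, and $P\delta\le\gamma$ give
$\hat\eta_\nu=\eta_k+O(\gamma)$. Therefore
$u_k=\hat\kappa(\eta_k,\vartheta_k)+O(\gamma)$, with a constant
independent of $\nu$. For small $\gamma$, \eqref{eq:network}
gives~\eqref{eq:approx}.
\end{proof}

If $p\le m$, take $w=Ey$, where $E$ pads $y$ with $m-p$ zeros.
Then~\eqref{eq:core} is a clipped linear law. Since $P$ and $\delta$ do
not depend on $S$, we can keep the physical window spacing $S\Delta$ fixed
while $\Delta\to0$. Condition~\eqref{eq:slow} then holds as long as the
plant stays in a given compact set on which $|h|\le M$.

\subsection{Return to linear operation}

For stabilization, the computation must be stopped without a large
transient.

\begin{lemma}[Ending the feedforward]\label{lem:off}
In the construction above, let $k_0$ be a positive multiple of $P$. There
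are $k_1\in(k_0,k_0+P)$ and a finitely supported feedforward, equal to $d$
before $k_0$, with the following property. Let $k\ge k_1$, and suppose
that~\eqref{eq:slow} holds up to $k_1$, that $|w|\le M$ up to $k$, and
that no clipping occurs at $k_1,\ldots,k-1$. Then the argument of $\sat$
in~\eqref{eq:core} differs from $w_k$ by at most
$|w_{k_1-1}|+(2M+3)\eps$.
\end{lemma}

\begin{proof}
Put $k_1=k_0+s_J\ell$. Force the indices in $[k_0,k_1)$ and leave all
later indices free, with $d'=0$. The new $\bar u$ has finite support, and
so does the new $d$.

From $k_1-2$ and $k_1-1$, each term of $\Gamma$ reads the last two indices
of one block. By Step~4, the only cells that could be read are the cells
$2,\ldots,J-1$ of the current frame, and these have been removed. Hence
$v$ and $\Gamma v$ vanish at both indices. The signal
$\phi=(I-\Gamma)(v-w)$ therefore satisfies
\[
 |\phi_{k_1-1}|\le|w_{k_1-1}|+\gamma M,\qquad
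 |\phi_{k_1-1}-\phi_{k_1-2}|\le2\delta\le2\gamma(1-\lambda).
\]
Replace $v_k$ by its value before clipping. Then $R\phi=0$ on $[k_1,k]$,
so $\phi_j-\lambda\phi_{j-1}$ is multiplied by $\rho$ at each step. Its
initial size is at most $(1-\lambda)(|\phi_{k_1-1}|+2\gamma)$. Induction
gives $|\phi_k|\le|\phi_{k_1-1}|+2\gamma$. Finally,
$|v_k-w_k|\le|\phi_k|+\gamma(1+M)$ and $\gamma\le\eps$.
\end{proof}

\section{Output-feedback control}
\label{sec:control}

\subsection{Recovery of transients and regions of attraction}

We consider plans on a compact set $\K$ under either of two conditions:
\begin{enumerate}
\item[(A)] $p\le m$, and the plan is an output-feedback plan.
\item[(B)] $f$ and $h$ are $C^\infty$, and the Lie derivatives $L_f^jh$,
$j\ge0$, separate the points of $\K$.
\end{enumerate}
Under (B), the numbers $m$ and $p$ are arbitrary, and the plan may use
full knowledge of the initial state.

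\begin{theorem}[Clipped linear laws match nonlinear feedback]
\label{thm:main}
Let $(A,B)$ be stabilizable and $(C,A)$ detectable. There is $r_\star>0$,
depending only on the plant, with the following property. For every plan
on a compact set $\K$ satisfying (A) or (B), and every $\eps_0>0$, there
are a sampling period and a clipped linear law with finitely supported
feedforward whose closed-loop solutions satisfy
\begin{equation}\label{eq:tracking}
 \max_{0\le t\le T}|x(t)-x^a(t)|+\int_0^T|u(t)-u^a(t)|\,dt\le\eps_0
\end{equation}
for all $x(0)=a\in\K$. If $|x^a(T)|<r_\star$ for all $a\in\K$, this law
can also be chosen to stabilize $\K$.
\end{theorem}

\begin{proof}
We construct a linear signal $w$ with two properties: the feedback $u=w$
is locally stabilizing, and the history of $w$ determines the planned
input. We then apply~\eqref{eq:core} to it.

\emph{Step 1: a local estimate.}
Choose $K_0$ and $L_0$ such that $A+BK_0$ and $A-L_0C$ are Hurwitz.
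Introduce the stable filter $\xi=\col(\hat x,\zeta)$ given by
\begin{equation}\label{eq:filter}
 \dot{\hat x}=(A-L_0C)\hat x+Bu+L_0y,\qquad
 \dot\zeta=-\zeta+y,\qquad \xi(0)=0.
\end{equation}
Denote its state matrix by $F$ and its Euler discretization by $\xi_k$,
and put $\chi=\col(x,\xi)$. Under $u=K_0\hat x$, the linearized dynamics
of $\chi$ have a Hurwitz matrix $A_{\rm cl}$. Let $\norm\cdot$ be the norm
of a strict quadratic Lyapunov function for $A_{\rm cl}$. Under
$u_k=K_0\hat x_k+e_k$, near the origin,
\[
 \chi_{k+1}=(I+\Delta A_{\rm cl})\chi_k
 +\Delta\bigl(o(\norm{\chi_k})+O(|e_k|)\bigr)+O(\Delta^2\norm{\chi_k}).
\]
Hence there are $\alpha,c,r_0,\Delta_0>0$, with $\alpha\Delta_0<1$, such
that $\Delta\le\Delta_0$, $\norm{\chi_k}\le r_0$, and $c|e_k|\le r_0$
imply
\begin{equation}\label{eq:iss}
 |K_0\hat x_k+e_k|<1,\qquad
 \norm{\chi_{k+1}}\le(1-\alpha\Delta)\norm{\chi_k}+\alpha\Delta\,c|e_k|.
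\end{equation}
We also require $I+\Delta F$ to be Schur for $\Delta\le\Delta_0$. Choose
$r_\star$ so that $|x|<r_\star$ implies $\norm{\col(x,0)}<r_0$.

\emph{Step 2: the signal $w$.}
Subdivide the period of the plan so that $\tau\le\Delta_0$. In case (B),
subdivide further and replace $\pi_0,\ldots,\pi_p$ by zero. As $\tau\to0$,
this changes the inputs in $L^1$ and the trajectories uniformly by amounts
tending to zero, uniformly on $\K$. It therefore suffices to treat the
modified plan. Define
\begin{equation}\label{eq:w}
 w=K_0\hat x+\sigma\omega,\qquad
 \omega(t)=
 \begin{cases}
 Ey(t)&\text{in case (A)},\\
 \mathbf 1\sum_{j=1}^p\zeta_j(t-j\tau)&\text{in case (B)}.
 \end{cases}
\end{equation}
Fix $\sigma>0$ so small that
\begin{equation}\label{eq:sigma}
 c\sigma|\omega(t)|\le\tfrac14\max_{0\le j\le p}\norm{\chi(t-j\tau)}
\end{equation}
whenever the maximum is at most $r_0$. Write $\chi^a$ and $w^a$ for these
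signals along the plan.

If $|x^a(T)|<r_\star$ on $\K$, extend the plan beyond $T$ by the local
controller of Step~1, with period $\tau$, with $e=0$, and with its own
filter started from zero at time $T$. This preserves (A) and (B).
By~\eqref{eq:iss}, $x^a$ and $u^a$ tend to zero exponentially, uniformly
in $a$. So do $\chi^a$ and $w^a$, since~\eqref{eq:filter} is stable. After
increasing $T$, we may therefore assume in this case that
\begin{equation}\label{eq:terminal}
 \max_{T-p\tau\le t\le T}\norm{\chi^a(t)}\le r_0/2,\qquad
 c|w^a(T)|\le r_0/8,\qquad a\in\K.
\end{equation}

We claim that
\begin{equation}\label{eq:factor}
 w^a=w^{a'}\text{ on }[0,i\tau]
 \quad\Longrightarrow\quad\pi_i(a)=\pi_i(a').
\end{equation}
In case (A), suppose that the two inputs agree on $[0,j\tau)$ for some
$j\le i$, which is vacuous for $j=0$. Equality of the signals $w$ gives
$\sigma E(y^a-y^{a'})=-K_0(\hat x^a-\hat x^{a'})$. Since $E$ is injective,
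$\hat x^a-\hat x^{a'}$ solves a homogeneous linear equation on $[0,j\tau]$
with zero initial value. The outputs thus agree on $[0,j\tau]$, and
$\pi_j(a)=\pi_j(a')$. Induction proves~\eqref{eq:factor}.

In case (B), the claim is trivial for $i\le p$. The input is zero on
$[0,(p+1)\tau)$, so $\xi^a$ is smooth there. For $1\le j\le p$, the jump
of the $l$th derivative of $w^a$ at $j\tau$ equals
$\sigma\mathbf 1$ times the $l$th right derivative of $\zeta^a_j$ at zero.
Since $y=\dot\zeta+\zeta$, these jumps determine every $L_f^lh(a)$, and
hence $a$. This proves~\eqref{eq:factor} for $i\ge p+1$.

\emph{Step 3: a window law for the plan.}
Let $\mathcal N\subset\X\times\R^{n+p}$ be a compact neighbourhood of all
the trajectories $\chi^a([0,T])$. Let $w_k$ be the sampled version
of~\eqref{eq:w}, computed from $\xi_k$ and $y_k$. There is $M\ge1$,
independent of $\Delta$, such that $|w_k|\le M$ and
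$|w_{k+1}-w_k|\le M\Delta$ under any $\U$-valued input, as long as the
trajectory stays in $\mathcal N$. Increase $M$ so that every $w^a$ belongs
to the set $\mathcal W$ of $M$-Lipschitz functions on $[0,T]$ bounded by
$M$. This set is compact in the uniform norm.

By~\eqref{eq:factor} and compactness of $\K$, the value $\pi_i(a)$ is a
continuous function of $w^a|_{[0,i\tau]}$. Tietze's theorem extends it to
a continuous map $\tilde\pi_i:\mathcal W\to\U$ that depends only on the
restriction to $[0,i\tau]$.

Fix a small $\eps>0$. Consider the compact set of pairs $(t,w)$ with
$w\in\mathcal W$ and $t\in[i\tau+\eps,(i+1)\tau-\eps]$ for some $i$. On
this set, the map $(t,w)\mapsto\tilde\pi_i(w)$ is continuous. So are the
functions
\[
 t,\qquad \max(t-s,0)\,w(t-s),
\]
where $s\in[0,T]$ is a dyadic multiple of $\tau$. Together they determine
$t$ and $w|_{[0,t]}$, and hence $\tilde\pi_i(w)$. By the
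Stone--Weierstrass theorem on the corresponding quotient, a polynomial in
finitely many of them approximates $\tilde\pi_i(w)$ within $\eps$.
Clipping this polynomial gives a continuous $\U$-valued window law
$\kappa(\eta,t)$, with a sample spacing $\tau'$ that divides $\tau$.

Apply Theorem~\ref{thm:window} to $\kappa$ with $\Theta=[0,T]$, and put
$\Delta=\tau'/S$. Let $\vartheta_k$ be the starting time of the frame
containing $k$, capped at $T$. Take the multiple $S$ of $P$ so large that
$\Delta\le\Delta_0$, $M\Delta\le\delta$, $P\Delta\le\eps$, and a change of
at most $P\Delta$ in $t$ changes $\kappa$ by at most $\eps$.

\emph{Step 4: the closed loop follows the plan.}
Interpolate $w_k$ linearly, and hold it constant after the last sample
before the trajectory leaves $\mathcal N$. This gives $w\in\mathcal W$.
Since~\eqref{eq:core} is causal, Theorem~\ref{thm:window} gives
\begin{equation}\label{eq:follow}
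 |u(t)-\tilde\pi_i(w)|\le3\eps,\qquad i\tau\le t<(i+1)\tau,
\end{equation}
up to the exit time, outside a set of times of measure $O(\eps)$.

Take any sequence $\eps\to0$ and any convergent sequence of initial states
in $\K$, with limit $a$. Suppose that, for small $\eps$, the trajectories
stay in $\mathcal N$ up to $i\tau$ and that $u\to u^a$ in $L^1(0,i\tau)$.
This holds for $i=0$. Gronwall's inequality and convergence of the Euler
scheme give $\chi\to\chi^a$ and $w\to w^a$ uniformly on $[0,i\tau]$. Hence
$\tilde\pi_i(w)\to\pi_i(a)$. By~\eqref{eq:follow}, $u-u^a\to0$ in $L^1$ up
to the earlier of $(i+1)\tau$ and the exit time. Gronwall's inequality
then excludes an exit by time $(i+1)\tau$ for small $\eps$.

By induction and compactness of $\K$, the errors $\chi-\chi^a$ and $w-w^a$
tend to zero uniformly on $[0,T]$, and $u-u^a$ tends to zero in $L^1$, all
uniformly in $a$. This gives~\eqref{eq:tracking} for small $\eps$.

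End the feedforward by Lemma~\ref{lem:off} with $k_0=T/\Delta$. In the
definition of $w_k$, replace the sequence $\xi_k$ by
\[
 \xi_k-(I+\Delta F)^{L'}\xi_{k-L'},\qquad L'>k_1.
\]
This expression is a linear combination of the last $L'$ inputs and
outputs, so~\eqref{eq:core} now has the form~\eqref{eq:law}. Nothing
changes up to index $k_1$. This proves the first assertion.

\emph{Step 5: convergence.}
Assume~\eqref{eq:terminal}. Since $k_1\Delta-T\le P\Delta\le\eps$, Step~4
allows us to fix $\eps$ so that, for all $a\in\K$,
\[
 \norm{\chi_k}\le r_0\ \text{ for }T-p\tau\le k\Delta\le k_1\Delta,
 \qquad c\bigl(|w_{k_1-1}|+(2M+3)\eps\bigr)\le r_0/4.
\]
Write $w_k=K_0\hat x_k+\sigma\omega_k+e'_k$, where $e'_k$ is the
truncation error. Its size is at most $\sigma'$ times the largest value of
$\norm{\chi_j}$ over a window of fixed length ending at $k$, and
$\sigma'\to0$ as $L'\to\infty$. Let $r_1\ge r_0$ bound $\norm{\chi_j}$ for
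$j\le k_1$ and all $a\in\K$. Choose $L'$ so that $c\sigma'r_1\le r_0/4$.
In particular, $c\sigma'\le1/4$.

Suppose that $\norm{\chi_j}\le r_0$ for $k_1\le j\le k$ and that no
clipping occurs at $k_1,\ldots,k-1$. By~\eqref{eq:sigma},
$c|\sigma\omega_j+e'_j|\le r_0/2$ for these $j$, so $|w_j|<1\le M$
by~\eqref{eq:iss}. Lemma~\ref{lem:off} shows that the argument of $\sat$
at index $k$ is $K_0\hat x_k+e_k$ with $c|e_k|\le3r_0/4$.
By~\eqref{eq:iss}, it is not clipped, and $\norm{\chi_{k+1}}\le r_0$. Thus
clipping never occurs from $k_1$ on.

It follows that $W(u-w)$ eventually vanishes, and $u-w\to0$ because $W$ is
stable. Now~\eqref{eq:iss} and~\eqref{eq:sigma} give
\begin{equation}\label{eq:limsup}
 \limsup_k\norm{\chi_k}\le c\limsup_k|e_k|
 \le\tfrac12\limsup_k\norm{\chi_k}.
\end{equation}
Hence $x$, $u$, and the state $z$ of~\eqref{eq:realization} tend to zero.

\emph{Step 6: exponential stability.}
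The sampled closed-loop map of $(x,z)$ is $C^1$ near the origin. Consider
any solution of its linearization. Its initial state $z_0$ acts as a
finitely supported feedforward, so again $u-w\to0$. By scaling, the second
inequality in~\eqref{eq:iss} and the bound~\eqref{eq:sigma} hold globally
for the linearized equations. Therefore
\[
 \norm{\chi_{k+1}}\le(1-\alpha\Delta)\norm{\chi_k}
 +\alpha\Delta\Bigl(\tfrac12\max_{j\le k}\norm{\chi_j}+c|u_k-w_k|\Bigr).
\]
Thus $\chi$ is bounded, and the argument in~\eqref{eq:limsup} shows that
$(x_k,z_k)\to0$. The linearized closed-loop matrix is therefore Schur, and
the origin is locally exponentially stable.
\end{proof}

\subsection{Consequences for stabilization}

\begin{corollary}[Characterization of the stabilizable sets]
\label{cor:equivalence}
Let $p\le m$, and let the linearization be stabilizable and detectable.
For a compact set $\K\subset\X$, the following are equivalent.
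\begin{enumerate}
\item[(i)] For every $\eps>0$, some output-feedback plan satisfies
$|x^a(T)|<\eps$ for all $a\in\K$.
\item[(ii)] For some sampling period, a clipped linear law stabilizes
$\K$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives (ii) from (i). Conversely, a law as in (ii)
generates an output-feedback plan on every horizon, and its trajectories
converge uniformly on $\K$.
\end{proof}

The next result is a counterpart of the theorem of \citet{teel1994} in
which the input saturation is the only nonlinear element of the
controller.

\begin{corollary}[State feedback and observability]\label{cor:state}
Let the linearization be stabilizable and detectable. Suppose that a
locally Lipschitz state feedback with values in $\U$ makes the origin
asymptotically stable. Let $\K$ be a compact subset of its region of
attraction on which (B) holds. Then, for some sampling period, a clipped
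linear law stabilizes $\K$. It can be chosen to reproduce the
state-feedback trajectories from $\K$ to any given accuracy on any given
finite horizon.
\end{corollary}

\begin{proof}
The state-feedback trajectories converge uniformly on $\K$. Take $T$ at
least the given horizon and so large that they satisfy $|x(T)|<r_\star/2$.
Let $\pi_i(a)$ be the state-feedback input at time $i\tau$ along the
trajectory from $a$. As $\tau\to0$, the trajectories of this plan converge
uniformly to those of the state feedback. Apply Theorem~\ref{thm:main}.
\end{proof}

For a linear plant, let $\mathcal C$ be the set of initial states from
which some measurable $\U$-valued input gives $x(t)\to0$. No controller
can attract a state outside $\mathcal C$.

\begin{corollary}[Linear plants]\label{cor:linear}
For a stabilizable and detectable linear plant, every compact subset of
$\mathcal C$ is stabilized by a clipped linear law with some sampling
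period.
\end{corollary}

\begin{proof}
The unobservable states form a Hurwitz system driven by the other states
and the input. We may therefore pass to the observable quotient, for which
(B) holds. By stabilizability, $\mathcal C$ contains a neighbourhood of
zero, and hence it is open. Cover the given compact set $\K$ by the
interiors of finitely many simplices with vertices
$a_1,\ldots,a_N\in\mathcal C$. Barycentric coordinates and a partition of
unity give continuous convex weights $\lambda_j(a)$ with
$a=\sum_j\lambda_j(a)a_j$ on $\K$.

Choose $T$ and $\U$-valued inputs $u^j$ that steer each $a_j$ into
$\{|x|<r_\star\}$ at time $T$. By approximation in $L^1$, they can be
taken piecewise constant on a common uniform grid. By linearity, the plan
$u^a=\sum_j\lambda_j(a)u^j$ satisfies $|x^a(T)|<r_\star$. Apply
Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Scope]
The laws of Theorem~\ref{thm:main} must be started from $z^\star$. After
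the feedforward ends, they guarantee only local disturbance recovery
unless they are restarted. The law of Theorem~\ref{thm:window} operates
indefinitely, but it keeps driving the actuator to its limit for a small
fraction of the time. In both cases the window can be very long and the
tolerated measurement noise very small.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{A plant for which saturation is necessary}

High order, fast sampling, and a prescribed initial state do not by
themselves give the preceding results. Consider
\begin{equation}\label{eq:example}
 \dot x_1=x_1+u,\qquad \dot x_2=-x_2,\qquad y=x_2+\tanh x_1,
\end{equation}
with $\K=[-\tfrac12,\tfrac12]\times[-2,2]$.

\begin{proposition}[Failure without saturation]\label{prop:necessary}
A clipped linear law stabilizes $\K$ for~\eqref{eq:example}. In contrast,
allow $u\in\R$ and take any sampling period and any finite-dimensional
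discrete-time LTI output-feedback controller with any fixed initial state.
Then the plant state is unbounded from at least one of the initial states
$(0,2)$, $(0,-2)$, and $(\tfrac12,0)$.
\end{proposition}

\begin{proof}
The linearization is stabilizable and observable. The state feedback
$u=-\sat(2x_1)$ is stabilizing and attracts $\K$. The function
$h+L_fh=\tanh x_1+x_1/\cosh^2x_1$ has derivative
$2(1-x_1\tanh x_1)/\cosh^2x_1>0$ on $\K$. Hence $h$ and $L_fh$ separate
the points of $\K$, and Corollary~\ref{cor:state} applies.

For the second assertion, suppose that all three trajectories are bounded.
The outputs are then bounded, and so are the inputs, because
$x_{1,k+1}=e^\Delta x_{1,k}+(e^\Delta-1)u_k$. Put $s=e^{-\Delta}$,
$\hat u=\sum_{k\ge0}s^ku_k$, and $\hat y=\sum_{k\ge0}s^ky_k$. Summing the
plant equations gives
\begin{equation}\label{eq:transforms}
 \hat u=-\frac{x_1(0)}{1-s},\qquad
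 \Bigl|\hat y-\frac{x_2(0)}{1-s^2}\Bigr|\le\frac1{1-s}.
\end{equation}
Write the controller transfer function as $N(q)/D(q)$ with coprime
polynomials. The initial controller state cancels in the difference of two
trajectories. Evaluating the resulting power-series identity at $q=s$
gives
\[
 D(s)(\hat u-\hat u')=N(s)(\hat y-\hat y').
\]
For the initial states $(0,2)$ and $(0,-2)$, \eqref{eq:transforms} gives
$\hat u=\hat u'$ and $\hat y-\hat y'\ge2/(1+s)>0$. Thus $N(s)=0$, and
$D(s)\ne0$ by coprimeness. All three trajectories must then have the same
$\hat u$, which contradicts~\eqref{eq:transforms}.
\end{proof}

A lifted linear observer followed by an unconstrained linear-quadratic
regulator or MPC is an LTI controller. With a fixed initial estimate, it
therefore fails on $\K$ for every lifted dimension and every observability
Gramian. For this plant, limiting the actuator allows a linear controller
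to stabilize a set that it could not otherwise stabilize.

\subsection{Controlled Duffing oscillator}

The oscillator studied by \citet{bartzioka2026} is
\[
 \dot x_1=x_2,\qquad \dot x_2=-0.5x_2+x_1-4x_1^3+0.5u,\qquad y=x_1,
 \qquad |u|\le1.
\]
They prove that it has no informative exact additive lift. Our results do
not need one. Here $m=p=1$, the linearization is controllable and
observable, and $\col(h,L_fh)=x$. Their encoder followed by MPC is a
continuous function of the input-output window, so
Theorem~\ref{thm:window} applies to that function, evaluated on a sliding
window. Theorem~\ref{thm:main} shows that its noise-free closed-loop
trajectories from any compact set are reproduced, on any finite horizon,
by a deadbeat linear filter followed by clipping.

This does not contradict their experiment, which fixes the sampling
period, includes noise, and derives the observer from a small identified
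model. It shows that an explanation of the observed gap must use such
restrictions. Linearity of the recursive estimator alone cannot account
for it.

\section{Conclusions}
\label{sec:conclusions}

With fast sampling and a predetermined feedforward, a linear filter and
the input saturation can replace a nonlinear window encoder and the
control law that follows it. For plants with stabilizable and detectable
linearization and no more outputs than inputs, this structure attains the
same compact regions of attraction as continuous nonlinear output feedback
and approximates its transients. For smooth plants whose zero-input output
derivatives determine the state, it matches state feedback with any number
of outputs. Without saturation, these conclusions fail.

Two questions remain open. The first is when the prescribed initial
controller state can be replaced by zero. The second is how the necessary
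order, sampling rate, and sensor precision grow with the required
accuracy. An answer would quantify the advantage that nonlinear encoders
retain in practice.

\begin{thebibliography}{99}
\footnotesize

\bibitem[Andrieu et~al.(2024)]{andrieu2024}
Andrieu, V., Brivadis, L., Gauthier, J.-P., Sacchelli, L., Serres, U.,
2024. Exponential stabilizability and observability at the target imply
semiglobal exponential stabilizability by templated output feedback.
arXiv:2401.07587.

\bibitem[Appeltant et~al.(2011)]{appeltant2011}
Appeltant, L., et al., 2011. Information processing using a single
dynamical node as complex system. Nature Communications 2, 468.

\bibitem[Babcock(1953)]{babcock1953}
Babcock, W.C., 1953. Intermodulation interference in radio systems. Bell
System Technical Journal 32, 63--73.

\bibitem[Bartzioka and Khosravi(2026)]{bartzioka2026}
Bartzioka, M., Khosravi, M., 2026. Learning control-relevant Koopman
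representations from input-output trajectories. arXiv:2611.26559.

\bibitem[Boyd and Chua(1985)]{boyd1985}
Boyd, S., Chua, L.O., 1985. Fading memory and the problem of approximating
nonlinear operators with Volterra series. IEEE Transactions on Circuits
and Systems 32, 1150--1161.

\bibitem[Cybenko(1989)]{cybenko1989}
Cybenko, G., 1989. Approximation by superpositions of a sigmoidal
function. Mathematics of Control, Signals, and Systems 2, 303--314.

\bibitem[Esfandiari and Khalil(1992)]{esfandiari1992}
Esfandiari, F., Khalil, H.K., 1992. Output feedback stabilization of fully
linearizable systems. International Journal of Control 56, 1007--1037.

\bibitem[Heeg and Worthmann(2026)]{heeg2026}
Heeg, J., Worthmann, K., 2026. Limitations of LTI Koopman modeling for
nonlinear control systems. arXiv:2604.25290.

\bibitem[Hu et~al.(2001)]{hu2001}
Hu, T., Lin, Z., Qiu, L., 2001. Stabilization of exponentially unstable
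linear systems with saturating actuators. IEEE Transactions on Automatic
Control 46, 973--979.

\bibitem[Korda and Mezi\'c(2018)]{korda2018}
Korda, M., Mezi\'c, I., 2018. Linear predictors for nonlinear dynamical
systems: Koopman operator meets model predictive control. Automatica 93,
149--160.

\bibitem[Kothare et~al.(1994)]{kothare1994}
Kothare, M.V., Campo, P.J., Morari, M., Nett, C.N., 1994. A unified
framework for the study of anti-windup designs. Automatica 30, 1869--1883.

\bibitem[Lin and Saberi(1993)]{lin1993}
Lin, Z., Saberi, A., 1993. Semi-global exponential stabilization of linear
systems subject to ``input saturation'' via linear feedbacks. Systems \&
Control Letters 21, 225--239.

\bibitem[Luo and Miller(2002)]{luo2002}
Luo, L., Miller, D., 2002. Near optimal LQR performance for uncertain
first order systems. In: Proceedings of the International Symposium on
Mathematical Theory of Networks and Systems.

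\bibitem[Shang et~al.(2026)]{shang2026}
Shang, X., Haseli, M., Cort\'es, J., Zheng, Y., 2026. On the existence of
Koopman linear embeddings for controlled nonlinear systems.
arXiv:2602.14537.

\bibitem[Shim and Teel(2003)]{shim2003}
Shim, H., Teel, A.R., 2003. Asymptotic controllability and observability
imply semiglobal practical asymptotic stabilizability by sampled-data
output feedback. Automatica 39, 441--454.

\bibitem[Stelzer et~al.(2021)]{stelzer2021}
Stelzer, F., R\"ohm, A., Vicente, R., Fischer, I., Yanchuk, S., 2021. Deep
neural networks using a single neuron: folded-in-time architecture using
feedback-modulated delay loops. Nature Communications 12, 5164.

\bibitem[Str\"asser et~al.(2026)]{straesser2026}
Str\"asser, R., Berberich, J., Schaller, M., Worthmann, K., Allg\"ower,
F., 2026. Koopman meets input-output data: Data-driven output-feedback
control of nonlinear systems with closed-loop guarantees.
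arXiv:2606.07758.

\bibitem[Teel and Praly(1994)]{teel1994}
Teel, A., Praly, L., 1994. Global stabilizability and observability imply
semi-global stabilizability by output feedback. Systems \& Control Letters
22, 313--325.

\end{thebibliography}
\end{document}
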